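\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ev}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\w}{\bm{w}}
\newcommand{\err}{\bm{\xi}}
\newcommand{\1}{\bm{1}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}

\title{\LARGE \bf A Short Convergence Proof for Online Distributed Learning\\ with Quantized Finite-Time Coordination}
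\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
This paper revisits the mean tracking error bound of Bastianello, Rikos and Johansson for online learning over a directed network with quantized messages and stochastic gradients. The existing proof imports a convergence theorem for randomized quantized averaging and a worst-case rate for the proximal gradient method. We give a short proof that imports neither. The main simplification is a nonnegative integer potential that drops whenever a token of the averaging protocol changes value. The values must therefore freeze, and termination follows in two lines. We recover the bound for the full range of step-sizes, with a slightly smaller geometric factor. We also show that its gradient error constant has to be read network-wide, as in the original proof: a per-agent constant must be multiplied by the square root of the number of agents.
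\end{abstract}

\section{Introduction}\label{sec:intro}

A network of agents that learns from streaming data has to follow a moving optimum, often without a server and over links of low capacity. The FTQC-DGD algorithm of Bastianello, Rikos and Johansson \cite{BRJ} does so by alternating a local stochastic gradient step with \textit{finite-time quantized coordination} (FTQC), a randomized averaging protocol whose messages are integers. Their main result \cite[Proposition~1]{BRJ} states that the mean distance from the optimum decays geometrically down to a floor set by drift, quantization and gradient noise.

The last step in proving such a result is a scalar recursion, which is standard in online optimization \cite{DSBM,ASD} and which we keep. The work lies in the two facts that feed the recursion, and \cite{BRJ} obtains both by citation.

The first fact is that FTQC stops near the average. It is taken from \cite{RJCJ,RHJ22}, and recent work still imports such guarantees \cite{WDDJR}. The underlying analysis \cite{RHJ21} measures the surplus and the deficit of a set of tokens relative to the average, and estimates the probability that selected tokens reach selected agents within successive time windows.

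The second fact is that a projected gradient step is a contraction. It is taken from \cite{THG}, where Theorem~3.1 derives it from a weighted sum of interpolation inequalities, rewritten as a sum of squares in each of two step-size regimes.

Our contributions are as follows.
\begin{enumerate}
\item We analyze FTQC from scratch (Lemma~\ref{lem:ftqc}). Accuracy follows from conservation of mass, and termination from one potential and the recurrence of a finite random walk. This termination argument is, to our knowledge, new, and it is where the proof is chiefly simplified.
\item We obtain a self-contained proof of the tracking bound (Proposition~\ref{pr:main}). For the contraction we use a known four-point argument \cite{WW}, given in full, which needs no interpolation inequalities and no cases.
\item We settle an ambiguity in the statement. In \cite{BRJ} the constant $\tau$ is introduced for the gradient error of one agent, but is used in the proof for the stacked error of all $N$ agents. We prove the stated bound under the second reading. Under the first it is false (section~\ref{sec:example}), and we prove it with $\sqrt{N}\tau$ in place of $\tau$.
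\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:problem} sets up the problem, and section~\ref{sec:algorithm} recalls the algorithm and analyzes its coordination step. The tracking bound is proved in section~\ref{sec:convergence} and tested on an example in section~\ref{sec:example}.

\paragraph*{Notation}
Norms are Euclidean. The agents $1,\ldots,N$, with $N \geq 2$, are the vertices of a digraph $\mathcal{G}$. An agent sends to its out-neighbors and receives from its in-neighbors. A bold symbol $\x \in \R^{nN}$ stacks local vectors $x_1,\ldots,x_N \in \R^n$. The map
$$
P\x = \1_N \otimes \frac{1}{N}\sum_{i=1}^N x_i
$$
is the orthogonal projection onto the subspace $x_1 = \cdots = x_N$, so $\norm{P\x} \leq \norm{\x}$.

\section{Problem Formulation}\label{sec:problem}

At each time $k = 0,1,\ldots$ agent $i$ holds a cost $f_{i,k} : \R^n \to \R$, and the network seeks
\begin{equation}\label{eq:problem}
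x_k^* = \argmin_{x \in \R^n} \sum_{i=1}^N f_{i,k}(x).
\end{equation}
Write $\x_k^* = \1_N \otimes x_k^*$ and $f_k(\x) = \sum_i f_{i,k}(x_i)$. The following three assumptions are those of \cite{BRJ}.

\begin{assumption}[Network]\label{as:network}
$\mathcal{G}$ is strongly connected, and the agents share an integer upper bound $D$ on its diameter.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Every $f_{i,k}$ is $\lmin$-strongly convex and has a $\lmax$-Lipschitz gradient, where $0 < \lmin \leq \lmax$.
\end{assumption}

\begin{assumption}[Bounded time-variability]\label{as:drift}
For all $k$ we have $\norm{\x_{k+1}^* - \x_k^*} \leq \sigma$.
\end{assumption}

\smallskip

Assumption~\ref{as:costs} makes $x_k^*$ well defined and gives, for all $\x,\p$,
\begin{multline}\label{eq:taylor}
\tfrac{\lmin}{2}\norm{\p-\x}^2 \leq f_k(\p) - f_k(\x) - \ip{\nabla f_k(\x)}{\p-\x} \\ \leq \tfrac{\lmax}{2}\norm{\p-\x}^2 .
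\end{multline}
Indeed, for a single agent the lower bound is strong convexity, and the upper bound is the Lipschitz condition integrated along a segment. Summing over the agents gives \eqref{eq:taylor}.

\section{Algorithm}\label{sec:algorithm}

The ideal iteration for \eqref{eq:problem} is $\x_{k+1} = P T_k(\x_k)$, where
$$
T_k(\x) = \x - \alpha \nabla f_k(\x)
$$
and $\alpha > 0$ is the step-size. The agents can only approximate $P$ and $T_k$.

\subsection{Sources of error}\label{subsec:errors}

\paragraph*{(i) Quantized communication}
The average in $P$ is replaced by the output of FTQC, which works on a grid of spacing $\Delta > 0$.

\paragraph*{(ii) Inexact gradients}
Agent $i$ uses a random estimate $\hat\nabla f_{i,k}$ of its gradient. Let $\err_k$ stack the errors $\xi_{i,k} = \hat\nabla f_{i,k}(x_{i,k}) - \nabla f_{i,k}(x_{i,k})$, which may be biased and dependent.

\begin{assumption}[Stochastic gradients]\label{as:noise}
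For all $k$ we have $\ev{\norm{P\err_k}} \leq \tau$.
\end{assumption}

\smallskip

This covers both readings of \cite[Assumption~4]{BRJ}. The stacked bound $\ev{\norm{\err_k}} \leq \tau$, used in the proof there, implies it with the same $\tau$. A per-agent bound $\ev{\norm{\xi_{i,k}}} \leq \tau_0$ implies it with $\tau = \sqrt{N}\tau_0$, because $\norm{P\err_k} = \lVert\sum_i \xi_{i,k}\rVert/\sqrt{N}$.

\subsection{Algorithm}

Algorithms~\ref{alg:main} and~\ref{alg:ftqc} restate the method of \cite{BRJ}.

\begin{algorithm}[!ht]
\caption{FTQC-DGD \cite{BRJ}}
\label{alg:main}
\begin{algorithmic}[1]
\Require Any $\x_0 \in \R^{nN}$ and a step-size $\alpha$.
\For{$k = 0,1,\ldots$}
\State each agent forms $y_{i,k} = x_{i,k} - \alpha\hat\nabla f_{i,k}(x_{i,k})$
\State the agents obtain $\x_{k+1}$ by running Algorithm~\ref{alg:ftqc} on each of the $n$ coordinates of $y_{1,k},\ldots,y_{N,k}$
\EndFor
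\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{FTQC \cite{BRJ,RJCJ}, as run by agent $i$}
\label{alg:ftqc}
\begin{algorithmic}[1]
\Require A number $u_i \in \R$, the spacing $\Delta$ and the bound $D$.
\State $(y_i,z_i) \gets (2\lfloor u_i/\Delta\rfloor,\, 2)$
\For{round $\ell = 1,2,\ldots$}
\While{$z_i > 1$}
\State $t \gets \lfloor y_i/z_i \rfloor$, then $(y_i,z_i) \gets (y_i - t,\, z_i - 1)$
\State send $t$ to an out-neighbor, drawn uniformly and independently of the past
\EndWhile
\State add $(t,1)$ to $(y_i,z_i)$ for each $t$ sent to $i$ in this round
\If{$D$ divides $\ell$}
\State vote: find $m = \min_j \lfloor y_j/z_j\rfloor$, $M = \max_j \lceil y_j/z_j\rceil$
\State if $M - m \leq 1$, return $\Delta m$ and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The vote is a min- and a max-consensus. Each agent records the floor and the ceiling of its ratio, and then $D$ times replaces them by the minimum and the maximum over itself and its in-neighbors. Each exchange carries the extreme values one hop further, so all agents learn $m$ and $M$. The pseudocode in \cite{BRJ} displays only one exchange. We follow the accompanying text, which calls for a max- and min-consensus, and the protocol of \cite{RJCJ} on which it is based. It makes no difference below whether the exchanges overlap with later rounds, or in which rounds the votes begin, provided that they recur.

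\begin{lemma}[Coordination error]\label{lem:ftqc}
Under Assumption~\ref{as:network}, Algorithm~\ref{alg:ftqc} stops with probability one, and its output satisfies $0 \leq \frac{1}{N}\sum_i u_i - \Delta m < 2\Delta$. Hence, in Algorithm~\ref{alg:main}, almost surely
$$
\norm{\x_{k+1} - P\y_k} \leq \gamma := 2\Delta\sqrt{nN}.
$$
\end{lemma}

\begin{proof}
\textit{Accuracy.} A round preserves $\sum_i y_i$ and $\sum_i z_i$, and keeps every $z_i \geq 1$. Thus
$$
q := \frac{1}{N}\sum_i \lfloor u_i/\Delta \rfloor = \frac{\sum_i y_i}{\sum_i z_i}
$$
is a weighted mean of the ratios $y_i/z_i$, and a successful vote gives $m \leq q \leq m+1$. Since $q \leq \frac{1}{N}\sum_i u_i/\Delta < q+1$, the scalar bound follows. Applying it to all $nN$ entries gives $\gamma$.

\textit{Termination.} Let the rounds continue forever, ignoring the votes. We represent $(y_i,z_i)$ by $z_i$ integer tokens with sum $y_i$. One is a \textit{resident} $a_i$, which never leaves agent $i$. The others are among $N$ \textit{walkers} $b_1,\ldots,b_N$. Initially walker $i$ is at agent $i$ and $a_i = b_i = \lfloor u_i/\Delta\rfloor$.

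Before each transmission by agent $i$, apply the following transfers to the walkers $j$ at $i$ for as long as possible, resolving all choices by lowest index:
$$
(a_i,b_j) \mapsto
\begin{cases}
(a_i+1,\ b_j-1) & \text{if } b_j \geq a_i+1,\\
(a_i-1,\ b_j+1) & \text{if } b_j \leq a_i-2.
\end{cases}
$$
This is only bookkeeping, as $(y_i,z_i)$ is unchanged. The nonnegative integer
\begin{equation}\label{eq:potential}
\Phi = \sum_{i=1}^N a_i(a_i-1) + \sum_{j=1}^N b_j^2
\end{equation}
changes by $2(a_i-b_j)+1 \leq -1$ in the first case and by $2(b_j-a_i)+3 \leq -1$ in the second. So the entire run contains only finitely many transfers.

When no transfer applies at $i$, each walker there satisfies
\begin{equation}\label{eq:level}
b_j \leq a_i \leq b_j+1.
\end{equation}
The ratio $y_i/z_i$ then equals $a_i$ if all these walkers equal $a_i$, and lies in $(a_i-1,a_i)$ otherwise. Either way, the message $\lfloor y_i/z_i\rfloor$ is the value of a smallest walker at $i$. We let that walker travel with the message, which maintains the representation and leaves $\Phi$ unchanged.

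Each walker thus moves once per round to a freshly drawn out-neighbor. From any position it reaches any given agent within $D$ rounds with probability at least $N^{-D}$. Almost surely, then, every walker is sent on by every agent infinitely often.

After the last transfer the token values are frozen, so they satisfy \eqref{eq:level} for \textit{all} pairs $i,j$. With $b = \min_j b_j$ this gives $b \leq b_j \leq a_i \leq b+1$. All ratios $y_i/z_i$ then stay in $[b,b+1]$, and the next vote succeeds.
\end{proof}

\begin{remark}
The output need not be the rounded average $\Delta\lfloor \sum_i u_i/(N\Delta)\rfloor$ named in \cite{BRJ}: the two inputs $\Delta/2$ and $3\Delta/2$ give $0$. The constant $\gamma$ is nevertheless the same as in \cite[Lemma~1]{BRJ}.
\end{remark}

\subsection{Alternative analyses of quantized averaging}

The proof above builds on two earlier ideas.

\paragraph{Random walks of tokens}
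Viewing the protocol as stored and traveling tokens is due to Rikos, Hadjicostis and Johansson \cite{RHJ21,RHJ22}. Their analysis also estimates the running time. The tracking bound counts only outer iterations, so we do not need such an estimate and do not prove one. In exchange, our termination argument never refers to the average, pairs no surplus with a deficit, and multiplies no success probabilities across stages. It also applies to periodic digraphs without the self-transmissions used in \cite{RHJ21}.

\paragraph{Quadratic potentials}
Kashyap, Ba\c{s}ar and Srikant \cite{KBS} analyze quantized gossip with a sum of squares. That potential does not decrease when two values differing by one are swapped, so swaps require a further argument. The same would happen here for the transfer with $b_j = a_i+1$. Since $a(a-1) = (a-\frac12)^2 - \frac14$, the potential \eqref{eq:potential} offsets the residents by half a unit. This makes swaps decrease it too, and removes the further argument.

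\section{Convergence Analysis}\label{sec:convergence}

Set $\zeta = \max\{|1-\alpha\lmin|,\ |1-\alpha\lmax|\}$, so that $\zeta < 1$ exactly when $0 < \alpha < 2/\lmax$. The next lemma is classical. Its proof is the four-point argument of \cite[Lemma~2.1]{WW} in symmetric form; see also \cite{BAJN}.

\begin{lemma}[Gradient step]\label{lem:step}
Under Assumption~\ref{as:costs}, for all $\x,\x'$ we have $\norm{T_k(\x) - T_k(\x')} \leq \zeta\norm{\x-\x'}$.
\end{lemma}

\begin{proof}
The map $T_k$ is the gradient of $g = \frac12\norm{\cdot}^2 - \alpha f_k$, and \eqref{eq:taylor} gives
$$
|g(\p) - g(\x) - \ip{T_k(\x)}{\p-\x}| \leq \tfrac{\zeta}{2}\norm{\p-\x}^2 .
$$
Take any $\w$ with $\norm{\w} = \norm{\x-\x'}$ and put $\p_\pm = (\x+\x'\pm\w)/2$. By the parallelogram law, $\norm{\p_+-\x}^2 + \norm{\p_--\x}^2 = \norm{\w}^2$. Using the last display at $\p_+$ and at $\p_-$, we get
$$
|g(\p_+) - g(\p_-) - \ip{T_k(\x)}{\w}| \leq \tfrac{\zeta}{2}\norm{\w}^2 .
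$$
By symmetry the same holds with $T_k(\x')$ in place of $T_k(\x)$. Hence $\ip{T_k(\x)-T_k(\x')}{\w} \leq \zeta\norm{\w}^2$, and it remains to point $\w$ along $T_k(\x)-T_k(\x')$.
\end{proof}

\begin{proposition}[Convergence in mean]\label{pr:main}
Let Assumptions~\ref{as:network}--\ref{as:noise} hold and let $0 < \alpha < 2/\lmax$. For any $\x_0$, the iterates of Algorithm~\ref{alg:main} are almost surely well defined, and for all $k \geq 0$
\begin{equation}\label{eq:main}
\ev{\norm{\x_k-\x_k^*}} \leq \zeta^k\norm{\x_0-\x_0^*} + (\sigma+\gamma+\alpha\tau)\frac{1-\zeta^k}{1-\zeta}.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ftqc}, all of the countably many calls to FTQC stop almost surely. Optimality in \eqref{eq:problem} means $\sum_i \nabla f_{i,k}(x_k^*) = 0$, so $\x_k^* = PT_k(\x_k^*)$. As $\y_k = T_k(\x_k) - \alpha\err_k$, we have
\begin{align*}
\x_{k+1} - \x_{k+1}^* ={}& P\big(T_k(\x_k) - T_k(\x_k^*)\big) + (\x_k^* - \x_{k+1}^*)\\
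&+ (\x_{k+1} - P\y_k) - \alpha P\err_k .
\end{align*}
Let $r_k = \ev{\norm{\x_k-\x_k^*}}$. Bounding the four terms by Lemma~\ref{lem:step}, Assumption~\ref{as:drift}, Lemma~\ref{lem:ftqc} and Assumption~\ref{as:noise}, in that order, gives
$$
r_{k+1} \leq \zeta r_k + \sigma + \gamma + \alpha\tau .
$$
Induction on $k$ proves \eqref{eq:main}.
\end{proof}

\smallskip

The bound of \cite[Proposition~1]{BRJ} is \eqref{eq:main} with the larger numerator $1-\zeta^{k+1}$, so it follows at once. So does the asymptotic estimate
$$
\limsup_{k\to\infty} \ev{\norm{\x_k-\x_k^*}} \leq \frac{\sigma+\gamma+\alpha\tau}{1-\zeta}.
$$

\begin{remark}\label{rem:noise}
Under a per-agent bound $\ev{\norm{\xi_{i,k}}} \leq \tau_0$, the estimate \eqref{eq:main} holds with $\tau = \sqrt{N}\tau_0$, by section~\ref{subsec:errors}. One may take $\tau = \tau_0$ if $\mathbb{E}[\norm{\xi_{i,k}}^2] \leq \tau_0^2$ and $\ev{\ip{\xi_{i,k}}{\xi_{j,k}}} = 0$ for $i \neq j$, since then $\mathbb{E}[\norm{P\err_k}^2] = \frac{1}{N}\sum_i \mathbb{E}[\norm{\xi_{i,k}}^2] \leq \tau_0^2$.
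\end{remark}

\section{Numerical Example}\label{sec:example}

A least-squares problem shows that the factor $\sqrt{N}$ in Remark~\ref{rem:noise} is necessary, even for independent and unbiased sampling.

Let $n = 1$. Each agent holds $s \geq 3$ fixed data points, namely $s$, $-s$ and $s-2$ zeros, and its cost is the mean of $\frac12(x-d)^2$ over these points $d$. The cost equals $\frac12 x^2$ plus a constant, so $\lmin = \lmax = 1$, $\x_k^* = 0$ and $\sigma = 0$. Each agent independently samples one of its points $d_i$ uniformly and uses the gradient estimate $x - d_i$. The per-agent constant is $\tau_0 = \ev{|d_i|} = 2$.

Take $\x_0 = 0$ and $\alpha = \frac12$, so that $\zeta = \frac12$ and $\norm{P\y_0} = |\sum_i d_i|/(2\sqrt{N})$. With probability $N\frac{2}{s}(1-\frac{2}{s})^{N-1}$ exactly one $d_i$ is nonzero, in which case $|\sum_i d_i| = s$. Lemma~\ref{lem:ftqc} and Proposition~\ref{pr:main} therefore give
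\begin{equation}\label{eq:example}
\sqrt{N}\left(1-\tfrac{2}{s}\right)^{N-1} - \gamma \leq \ev{\norm{\x_1-\x_1^*}} \leq \sqrt{N} + \gamma .
\end{equation}

For $N = 4$, $s = 200$ and $\Delta = 0.01$ we have $\gamma = 0.04$, and the mean error lies between $1.90$ and $2.04$. The bound of \cite{BRJ}, read with the per-agent constant, would be $(0.04+1)(1+\frac12) = 1.56$, so that reading is false. Moreover, for each $N$ both sides of \eqref{eq:example} tend to $\sqrt{N}$ as $s \to \infty$ and $\Delta \to 0$. Hence no multiple of $\tau_0$ smaller than $\sqrt{N}\tau_0$ can serve as $\tau$ in \eqref{eq:main} in general.

\section{Conclusions and Future Directions}\label{sec:conclusions}

The tracking bound for FTQC-DGD, including termination of its inner protocol, follows from conservation of mass, the potential \eqref{eq:potential}, recurrence of a finite random walk and the parallelogram law. The termination argument uses the motion of the walkers only through the fact that each of them keeps visiting every agent. It would be interesting to apply it to time-varying or asynchronous networks, where the vote would also have to be adapted.

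\end{document}
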